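\documentclass[letterpaper,12pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title[Profile mixture identifiability]{A short proof of parameter
identifiability for the profile mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a profile mixture model, the sites of a protein alignment share one tree and
one matrix of exchangeabilities, but fall into classes with different amino acid
frequencies. Yourdkhani, Allman and Rhodes showed, with the help of computer
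calculations, that the tree and the numerical parameters are generically
identifiable for 9 or more taxa and fewer than 74 classes. We give a short proof
that needs no computation. Each genericity condition is checked by giving the
edges length $0$ or $\infty$, where the relevant matrices can be written down by
hand. The proof allows up to 210 classes, and applies to every fixed matrix of
positive exchangeabilities.
\end{abstract}

\maketitle

\section{Introduction}

Profile mixture models describe the evolution of protein sequences when
different sites favor different amino acids. Each site belongs to an unobserved
class with its own rate and its own equilibrium frequencies, or \emph{profile}.
The tree and the \emph{exchangeabilities} between amino acids are common to all
classes. These models originate with \citet{LP04}, and versions with as many as
60 empirical profiles were developed by \citet{LGL08}. Inference under such a
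model can be consistent only if the parameters are \emph{identifiable}, that is,
determined by the distribution of site patterns.

\medskip

For mixtures with few classes, \citet{AR06} identified the tree from ranks of
flattenings of this distribution. \citet{RS12} treated general Markov mixtures
with many classes by a three-step plan: locate a deep vertex of the tree using
ranks, decompose the distribution at that vertex using the theorem of
\citet{Kruskal77}, and sort the resulting terms into classes. \citet{KS25}
extended the method to several equivariant models. A generic statement need not
pass to a submodel, and these results do not settle the case of profile mixtures.

That case is due to \citet[Theorem 5.7]{YAR}, who proved generic
identifiability for 20 states, at least 9 taxa, and fewer than 74 classes. Their
proof, the only one we know of, follows the same plan. Its rank conditions
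(their Propositions 3.11, 3.13 and 3.14) rest on machine calculations with
matrices of up to 1600 rows and 8000 columns. It sorts the terms into classes by
applying Kruskal's theorem again to each term, and it concludes by invoking
identifiability of the single-class model.

\medskip

Here we keep the plan and make each step elementary, by means of three
observations. First, a very long edge forgets the state and remembers only the
class. On a tree with edge lengths $0$ and $\infty$, every rank condition we need
follows by inspection from linear independence of the tensor squares of the
profiles. Second, within a class all taxa have the same marginal distribution,
and this linear relation is enough to sort the terms. Third, seven taxa determine
everything except the metric tree, which can then be read from the probabilities
that pairs of taxa agree.

The result, Theorem \ref{thm:main}, contains that of \citet{YAR}. It holds for
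any number $\kappa\ge2$ of states and up to $\binom{\kappa+1}{2}$ classes, which
is 210 for proteins, and the tree need not be binary. Moreover, only the edge
lengths and class weights are required to be generic; the other parameters obey
an explicit condition. This is useful because the exchangeabilities and profiles
are often fixed in advance.

Several ingredients are borrowed. Edges of length $0$ serve as test points in
\citet{RS12} and \citet{YAR}, and trees with extreme edge lengths appear in the
work on mixtures of \citet{MMS08} and \citet{CS17}. Lemma \ref{lem:unique} is an
easy case of Kruskal's theorem, and its proof is the diagonalization argument of
Jennrich \citep[see][]{Harshman70}, used in phylogenetics by \citet{Chang96}.
Recovering distances by inverting a monotone function is the usual idea behind
distance corrections, as in \citet{WS97}. We quote without proof only two
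classical facts beyond basic linear algebra and Markov chain theory: a metric
tree is determined by its leaf distances, and a nonzero analytic function
vanishes on a set of measure zero.

\smallskip

Section \ref{sec:models} defines the model. Section \ref{sec:algebra} contains
three lemmas that do not involve trees. Section \ref{sec:aspects} establishes the
generic properties of the model, and Section \ref{sec:main} deduces
identifiability from them.

\section{Markov Models on Trees}\label{sec:models}

Fix a set $X$ of $n$ taxa and a state space $[\kappa]=\{1,\dots,\kappa\}$ with
$\kappa\ge2$. A \emph{tree} has its leaves labelled bijectively by $X$, and its
internal vertices have degree at least 3. It is \emph{binary} if these degrees
all equal 3. The \emph{branches} at an internal vertex $v$ are the components
left when $v$ is deleted. An edge \emph{divides} a set of taxa if the set has
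members on both sides of it.

\begin{definition}
The numerical parameters $\theta=(t,w,R,\bpi,r)$ of the \emph{profile mixture
model} $PM(T,\kappa,m)$ on a tree $T$ are edge lengths $t_e\ge0$, a symmetric
$\kappa\times\kappa$ matrix $R$ of exchangeabilities $R(j,k)\ge 0$, whose
diagonal is ignored, and for each class $i\in[m]$ a weight $w_i>0$, a probability
row vector $\bpi_i\in\RR^\kappa$, and a rate $r_i\ge0$. The weights sum to 1.

Let $Q_i$ have off-diagonal entries $R(j,k)\bpi_i(k)$ and zero row sums. A site
is assigned class $i$ with probability $w_i$. Its state at a root vertex is then
drawn from $\bpi_i$, and evolves along each edge $e$ by the Markov matrix
$\exp(t_er_iQ_i)$. We write $P$ for the joint distribution of the states at the
leaves.
\end{definition}

Since $\diag(\bpi_i)Q_i$ is symmetric, the process is reversible and any vertex
may serve as the root. Given class $i$, each vertex has state distribution
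$\bpi_i$, and two taxa at distance $d$ have joint distribution
$\diag(\bpi_i)\exp(dr_iQ_i)$.

The distribution $P$ is unchanged by renumbering the classes, by inserting or
contracting internal edges of length $0$, and by rescaling $R$ and the tree with a
compensating change of rates:
\[
(R,r,t)\longmapsto\bigl(\lambda R,\ \mu r,\ t/(\lambda\mu)\bigr),
\qquad \lambda,\mu>0 .
\]
Parameter choices related by these operations are called \emph{equivalent}.

\begin{definition}\label{def:id}
A choice $(T,\theta)$ is \emph{identifiable} if every $(T',\theta')$ with the same
$X$, $\kappa$, $m$ and the same distribution $P$ is equivalent to it. The model
$PM(T,\kappa,m)$ is \emph{generically identifiable} if $(T,\theta)$ is
identifiable for almost all $\theta$, that is, outside a set of measure zero.
\end{definition}

No genericity is assumed of $(T',\theta')$. The definition therefore implies that
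of \citet{YAR}, which asks for injectivity once a set of measure zero has been
removed.

The tree will be recovered through the following classical result.

\begin{theorem}[{\citealp{Buneman71}; see \citealp[Chapter 7]{SS03}}]
\label{thm:metric}
Suppose a tree $T$ with positive edge lengths and a tree $T'$ with non-negative
edge lengths give the same distances between taxa. Then contracting the edges of
length $0$ in $T'$ yields $T$, with its edge lengths.
\end{theorem}

\section{Algebraic Lemmas}\label{sec:algebra}

\subsection{Three-way tensors}

A matrix is \emph{stochastic} if its rows are probability vectors. For matrices
$U,V,W$ with $N$ rows and $\omega\in\RR^N$, put
\[
[\omega;U,V,W]=\sum_{s=1}^N\omega(s)\,U(s,\cdot)\otimes V(s,\cdot)\otimes
W(s,\cdot).
\]

\begin{lemma}\label{lem:unique}
Suppose $[\omega;U,V,W]=[\omega';U',V',W']$, where all six matrices are
stochastic with $N$ rows. If $\omega$ is positive, $U$ and $V$ have linearly
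independent rows, and $W$ has distinct rows, then $\omega'=H\omega$, $U'=HU$ and
$V'=HV$ for some permutation matrix $H$.
\end{lemma}

\begin{proof}
Let $D=\diag(\omega)$ and $D'=\diag(\omega')$. Contracting the third index with a
column vector $z$ gives
\[
U^TD\diag(Wz)V=U'^TD'\diag(W'z)V'.
\]
For the all-ones vector this reads $U^TDV=U'^TD'V'$, and the left side has rank
$N$. Hence $D'$ is invertible, and $U'=GU$, $V'=HV$ for invertible matrices $G,H$,
whose rows must sum to 1. Cancelling $U^T$ and $V$, we get $D=G^TD'H$ and
$D\diag(Wz)=G^TD'\diag(W'z)H$. Therefore
\[
H\diag(Wz)=\diag(W'z)H .
\]
Choose $z$ so that $Wz$ has distinct entries. Each row of $H$ is a left
eigenvector of $\diag(Wz)$, so has just one nonzero entry, and $H$ is thus a
permutation matrix. Then $G=D'^{-1}HD$ has the same zero pattern as $H$, so $G=H$
and $D'=HDH^T$.
\end{proof}

\subsection{Generic ranks}

\begin{lemma}\label{lem:generic}
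Let $F(u)$ be a matrix whose entries are real analytic functions on a real affine
space. If some value of $F$, or some limit of values, has rank at least $k$, then
$F(u)$ has rank at least $k$ for almost all $u$.
\end{lemma}

\begin{proof}
The sum of the squares of the $k\times k$ minors is analytic and not identically
zero. The zero set of such a function has measure zero \citep{Mityagin20}.
\end{proof}

\begin{lemma}\label{lem:squares}
If $m\le\binom{\kappa+1}{2}$, then for almost all probability vectors
$\bpi_1,\dots,\bpi_m\in\RR^\kappa$ the squares $\bpi_i\otimes\bpi_i$ are linearly
independent. Whenever they are, the dimension $h$ of the span of the $\bpi_i$
satisfies $h\kappa>m$.
\end{lemma}

\begin{proof}
A quadratic form vanishing on all probability vectors vanishes on the positive
orthant, so is zero. Squares of probability vectors therefore span the
$\binom{\kappa+1}{2}$-dimensional space of symmetric matrices. Some $m$ of them
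are independent, and Lemma \ref{lem:generic} gives the first claim. For the
second, the $\bpi_i\otimes\bpi_i$ lie in the symmetric square of an
$h$-dimensional space, so $m\le h(h+1)/2\le h(\kappa+1)/2<h\kappa$.
\end{proof}

\section{Generic Properties of the Profile Mixture Model}\label{sec:aspects}

Index the pairs consisting of a class and a state by
$s=(i,j)\in[m]\times[\kappa]$, and call each set $\{i\}\times[\kappa]$ a
\emph{block}. Put $\omega(i,j)=w_i\bpi_i(j)$. Given an internal vertex $v$ and a
set $A$ of taxa, let $M_A$ be the stochastic $m\kappa\times\kappa^{|A|}$ matrix
whose row $(i,j)$ is the distribution of the states on $A$ when the process of
class $i$ starts at $v$ in state $j$. We write $M_a$ for $M_{\{a\}}$.

For disjoint sets of taxa, the \emph{flattenings} $\Flat_{A|B}(P)$ and
$\Flat_{A|B|C}(P)$ are the joint distributions of the states on those sets,
arranged as a matrix and a three-way tensor. Any other taxa are summed out. Say
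that $v$ \emph{separates} $A,B,C$ if no branch at $v$ meets two of them. The
three sets are then independent given the class and the state at $v$, so
\begin{equation}\label{eq:factor}
\Flat_{A|B|C}(P)=[\omega;M_A,M_B,M_C].
\end{equation}
This identity holds for all parameter values.

\begin{definition}
The triple $(R,\bpi,r)$ is \emph{regular} if the exchangeabilities, the entries
of the profiles, and the rates are positive, and the squares
$\bpi_1\otimes\bpi_1,\dots,\bpi_m\otimes\bpi_m$ are linearly independent.
\end{definition}

For a regular triple each $r_iQ_i$ is irreducible, so as $\tau\to\infty$ every row
of $\exp(\tau r_iQ_i)$ tends to $\bpi_i$. To \emph{cut} a set of edges will mean
to give them length $\tau$, give all other edges length $0$, and let
$\tau\to\infty$. The limiting process is easy to describe. Delete the cut edges.
Then, given class $i$, all vertices in a component have the same state, and the
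components draw their states independently from $\bpi_i$. In row $(i,j)$ of
$M_A$, the component of $v$ has state $j$ instead.

\begin{prop}\label{prop:generic}
Fix a tree $T$ and a regular triple $(R,\bpi,r)$. For almost all $(t,w)$ the
following hold, with any internal vertex as $v$.
\begin{enumerate}
\item[(a)] If $|A|=3$, the rows of $M_A$ are linearly independent.
\item[(b)] For each taxon $x$, the rows of $M_x$ are distinct.
\item[(c)] If $a,b$ are distinct taxa and $S\subseteq[m]\times[\kappa]$ is not a
union of blocks, then
\[
\sum_{s\in S}\omega(s)M_a(s,\cdot)\ne\sum_{s\in S}\omega(s)M_b(s,\cdot).
\]
\item[(d)] If $A,B$ are disjoint sets of at least three taxa each, and some edge
divides both, then $\Flat_{A|B}(P)$ has rank greater than $m\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
There are finitely many conditions, and each is a lower bound on the rank of a
matrix analytic in $(t,w)$. (A vector is nonzero when it has rank 1.) By Lemma
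\ref{lem:generic}, we may verify each one separately after cutting edges of our
choice. Let $\mathbf e_1,\dots,\mathbf e_\kappa$ be the standard basis of
$\RR^\kappa$.

(a) Cut the pendant edges of two taxa of $A$. Row $(i,j)$ becomes
$\mathbf e_j\otimes\bpi_i\otimes\bpi_i$, and these vectors are independent by
regularity.

(b) Consider two rows $(i,j)$ and $(i',j')$. If $j\ne j'$, cut nothing, and they
become $\mathbf e_j\ne\mathbf e_{j'}$. If $i\ne i'$, cut the pendant edge of $x$,
and they become $\bpi_i\ne\bpi_{i'}$.

(c) Cut the pendant edge of $b$. The difference of the two sides becomes
\[
\sum_i w_i\delta_i,\qquad\text{where}\quad
\delta_i=\sum_{j:\,(i,j)\in S}\bpi_i(j)\,(\mathbf e_j-\bpi_i).
\]
Some block $\{i\}\times[\kappa]$ meets $S$ and also contains a pair
$(i,k)\notin S$. The $k$th entry of $\delta_i$ is then negative, so the difference
is nonzero when $w_i$ is close to 1.

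(d) Choose $a_1\in A$, $b_1\in B$ on one side of the dividing edge, $a_2\in A$,
$b_2\in B$ on the other, and further taxa $a_3\in A$, $b_3\in B$. Summing out taxa
cannot raise the rank, so we may assume $A$ and $B$ contain no others. Cut the
dividing edge and the pendant edges of $a_3$ and $b_3$. Now $a_1,b_1$ always share
a state $j$, and $a_2,b_2$ always share a state $k$. The flattening is thus block
diagonal, with one $\kappa\times\kappa$ matrix
\[
\sum_i w_i\,\bpi_i(j)\,\bpi_i(k)\;\bpi_i^T\bpi_i
\]
for each pair $(j,k)$. The coefficients are positive, so each of these matrices
has rank $h$, the dimension of the span of the profiles. The total rank is
$\kappa^2h$, which exceeds $m\kappa$ by Lemma \ref{lem:squares}.
\end{proof}

\section{Identifiability for the Profile Mixture Model}\label{sec:main}

Suppose that $n\ge9$, and that $(T,\theta)$ has a regular triple, has positive
edge lengths, and satisfies (a)--(d) of Proposition \ref{prop:generic}. Let
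$(T',\theta')$ be any choice with the same distribution $P$. After inserting edges
of length $0$, we may assume $T'$ is binary. Primes denote quantities computed
from $(T',\theta')$.

We first find seven taxa on which \eqref{eq:factor} holds for both trees.

\begin{prop}\label{prop:vertex}
There are disjoint sets of taxa $A$, $B$, $\{x\}$, with $|A|=|B|=3$, that are
separated by a vertex $v$ of $T$ and also by a vertex $v'$ of $T'$.
\end{prop}

\begin{proof}
We find $v'$ as a centroid \citep[compare][Lemma 4.8]{RS12}. Start at an internal
vertex of $T'$ and, while some branch holds more than $n/2$ taxa, step into that
branch. The walk never turns back and never reaches a leaf, so it stops at a
vertex $v'$ whose three branches each hold at most $n/2$ taxa. The two largest
each hold at least $n/4>2$. Choose $A$ and $B$ in these two, and $x$ in the third.

By \eqref{eq:factor} for $T'$, both $\Flat_{A|B\cup\{x\}}(P)$ and
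$\Flat_{B|A\cup\{x\}}(P)$ have rank at most $m\kappa$. By (d), no edge of $T$
divides both $A$ and $B\cup\{x\}$, and none divides both $B$ and $A\cup\{x\}$.

Pick $a\in A$ and $b\in B$, and let $v$ be the vertex of $T$ at which $a,b,x$ lie
in three different branches. Suppose a branch $Y$, joined to $v$ by the edge $f$,
meets two of $A,B,\{x\}$. By symmetry, say it meets $A$ and $B\cup\{x\}$. As $Y$
omits $b$ or $x$, the edge $f$ divides $B\cup\{x\}$. So it does not divide $A$,
and $A\subseteq Y$. Then $a\in Y$, hence $b,x\notin Y$, and $Y$ must meet $B$. But
now $f$ divides both $B$ and $A\cup\{x\}$, a contradiction.
\end{proof}

These seven taxa determine all the parameters not attached to the tree.

\begin{prop}\label{prop:classes}
After renumbering the classes of $\theta'$ and rescaling,
\[
(w',R',\bpi',r')=(w,R,\bpi,r).
\]
\end{prop}

\begin{proof}
By Proposition \ref{prop:vertex} and \eqref{eq:factor},
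\[
[\omega;M_A,M_B,M_x]=[\omega';M'_A,M'_B,M'_x].
\]
By (a), (b) and Lemma \ref{lem:unique}, a single permutation of the row indices
matches $\omega',M'_A,M'_B$ with $\omega,M_A,M_B$. Pick $a\in A$ and $b\in B$.
Summing out the other taxa, it also matches $M'_a,M'_b$ with $M_a,M_b$.

Let $S$ be the set of indices matched with the $i$th block of $\theta'$. In class
$i$ of $\theta'$, both $a$ and $b$ have distribution $\bpi'_i$, so
\[
\sum_{s\in S}\omega(s)M_a(s,\cdot)=w'_i\bpi'_i
=\sum_{s\in S}\omega(s)M_b(s,\cdot).
\]
By (c), $S$ is a union of blocks, and since $|S|=\kappa$ it is one block. Renumber
the classes of $\theta'$ so that, for each $i$, it is the $i$th.

For either parameter choice, the sum of $\omega(s)M_a(s,\cdot)^TM_b(s,\cdot)$ over
the $i$th block is the weight of class $i$ times the joint distribution of $a$ and
$b$ in that class. If $d$ and $d'$ are the distances from $a$ to $b$ in the two
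trees, we obtain
\[
w_i\diag(\bpi_i)\exp(dr_iQ_i)=w'_i\diag(\bpi'_i)\exp(d'r'_iQ'_i).
\]
Row sums give $w_i\bpi_i=w'_i\bpi'_i$, so $w_i=w'_i$ and $\bpi_i=\bpi'_i$, and the
two exponentials are equal. Conjugation by $\diag(\bpi_i)^{1/2}$ makes both $Q_i$
and $Q'_i$ symmetric, and $\exp$ is injective on real symmetric matrices. Hence
$dr_iQ_i=d'r'_iQ'_i$, or
\[
dr_iR(j,k)=d'r'_iR'(j,k)\qquad\text{for all $i$ and all $j\ne k$}.
\]
The left side is positive. It follows that $R'$ is a positive multiple of $R$ and
$r'$ is a positive multiple of $r$, and rescaling makes both multiples 1.
\end{proof}

Only the metric tree remains, and pairs of taxa suffice to find it.

\begin{theorem}\label{thm:main}
Let $T$ be a tree with at least $9$ taxa, and let $m\le\binom{\kappa+1}{2}$. For
every regular triple $(R,\bpi,r)$, the choice $(T,\theta)$ is identifiable for
almost all edge lengths and weights. Consequently $PM(T,\kappa,m)$ is generically
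identifiable.

In particular, for $\kappa=20$ and $m\le210$, the tree and all numerical
parameters are generically identifiable, up to the numbering of the classes and
rescaling of the tree and of $R$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:generic}, the assumptions of this section hold for almost
all $(t,w)$. By Proposition \ref{prop:classes} we may then assume that $\theta$
and $\theta'$ share $w,R,\bpi,r$. Under either choice, two taxa at distance $d$
have the same state with probability
\[
g(d)=\sum_{i,j}w_i\,\bpi_i(j)\,\exp(dr_iQ_i)(j,j).
\]
Conjugation by $\diag(\bpi_i)^{1/2}$ preserves diagonal entries and turns $Q_i$
into a symmetric matrix, whose eigenvalues, being those of a rate matrix, are at
most $0$. By the spectral theorem, $g$ is a non-negative combination of functions
$e^{-\lambda d}$ with $\lambda\ge0$. It is not constant, since $Q_i(j,j)<0$ gives
it a negative derivative at $0$. So $g$ is strictly decreasing, and $T$ and $T'$
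give the same distances between taxa. By Theorem \ref{thm:metric}, $(T',\theta')$
is equivalent to $(T,\theta)$.

Finally, almost all triples are regular by Lemma \ref{lem:squares}. The set of
$\theta$ at which one of (a)--(d) fails is closed, and its slice over each regular
triple has measure zero. By Fubini's theorem the whole set has measure zero.
\end{proof}

The bound $n\ge9$ served only to find $v'$. When both parameter choices are
generic, either may play the role of $(T',\theta')$. It is then enough that one of
the trees be binary and have a vertex with two branches of at least three taxa.
This recovers the corollary of \citet{YAR} on trees with 7 or 8 taxa, in their
sense of generic identifiability.

Those authors also expected that more taxa would allow more classes. Replacing
squares by higher powers confirms this.

\begin{cor}
Let $\ell\ge2$. If $T$ has at least $4\ell+1$ taxa and
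$m\le\binom{\kappa+\ell-1}{\ell}$, then $PM(T,\kappa,m)$ is generically
identifiable.
\end{cor}

\begin{proof}
In the definition of regularity, ask that the powers $\bpi_i^{\otimes\ell}$ be
independent. This holds for almost all profiles by the proof of Lemma
\ref{lem:squares}, applied to forms of degree $\ell$. Use sets of $\ell+1$ taxa in
place of sets of three, as $n/4>\ell$ permits. In (a), cut $\ell$ pendant edges to
get the rows $\mathbf e_j\otimes\bpi_i^{\otimes\ell}$. In (d), cut the dividing
edge and $\ell-1$ pendant edges in each of $A$ and $B$. The rank is then
$\kappa^2h$, where $h$ is the dimension of the span $L$ of the
$\bpi_i^{\otimes(\ell-1)}$. The $m$ independent symmetric tensors
$\bpi_i^{\otimes\ell}$ lie in $\RR^\kappa\otimes L$. They do not span it, since it
contains the non-symmetric tensor $\mathbf e_1\otimes\bpi_1^{\otimes(\ell-1)}$.
Hence $m<\kappa h$, which gives (d). The rest of the proof is unchanged.
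\end{proof}

\end{document}
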